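# A Short Proof for the k-Traveling Repairmen Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fakcharoenphol, Harrelson, and Rao proved that the metric, single-depot $k$-traveling repairmen problem has a polynomial-time $8.497\alpha$-approximation algorithm whenever the rooted $i$-MST problem has a polynomial-time $\alpha$-approximation algorithm. We give a short, self-contained proof, with the factor $4(\alpha+1)\le 8\alpha$. As in work of Post and Swamy, the repairmen share one tree at a time. We choose the trees by walking down a ternary tree on the positive integers, and the analysis is a single telescoping sum. It uses no randomness, linear programming, or calculus. In a separate section, we recover the known factor $7.183$ from a variant of the argument and a published prize-collecting subroutine.

Additional Key Words and Phrases: Minimum latency, vehicle routing, approximation algorithms

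## 1. *Introduction*

Suppose that $k$ repairmen leave a common depot to visit $n$ customers in a metric space. The *$k$-traveling repairmen problem* asks for routes that minimize the total time the customers spend waiting. Fakcharoenphol et al. [2007] gave the first constant-factor approximation algorithm, by a reduction to the problem of finding a cheap rooted tree on a prescribed number of vertices.

A reduction of this kind has two tasks. It must divide the work among the repairmen, and it must choose a sequence of larger and larger trees to traverse. The first task can be done by cutting an Euler tour into equal pieces. The second is usually done with a randomly shifted geometric sequence of budgets, or by invoking the concatenation theorem of Goemans and Kleinberg [1998]. We show that it is enough to know that

$$\frac1{3i-1}+\frac1{3i}+\frac1{3i+1}\ \ge\ \frac1i\qquad(i\ge1). \tag{1}$$

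This holds because the two outer terms add up to $6i/(9i^2-1)>2/(3i)$. Mengoli used it in 1650 to prove that the harmonic series diverges [Bell and Blåsjö 2018].

## 2. *Related Work*

2.1. ONE REPAIRMAN. Blum et al. [1994] introduced the method of bounding each optimal latency from below by the cost of a tree and then concatenating tours. One of their algorithms (their Theorem 6′) decreases the number of omitted customers geometrically, as ours does.

Goemans and Kleinberg [1998] traverse each tour in the better of its two directions, an idea that we also use. They select the tours by a shortest path in a *concatenation graph*, and their bound on this path gives a factor of about $3.59\alpha$. Archer et al. [2008] showed how to use prize-collecting trees in this framework, and Chaudhuri et al. [2003] removed the factor $\alpha$.

For the tree problem itself, Garg [2005] achieved $\alpha=2$, and a recent preprint gives $1.94281$ [Gholami et al. 2026].

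2.2. SEVERAL REPAIRMEN. For each budget, Fakcharoenphol et al. [2007] pick $k$ trees greedily. These may cover fewer customers than the optimal routes do. Their proof controls the shortfall with a set cover recurrence, converts coverage to latency by two charging arguments on a rescaled metric, integrates over a random shift of the budgets, and optimizes the growth rate.

The closest work to ours is that of Post and Swamy [2015, Section 6.2], whose factor of $7.183$ is the best we know of. They guess a ball around the depot, find one tree inside it, and split the tree into $k$ tours. Tour splitting itself goes back to Frederickson et al. [1978]. The proof of Post and Swamy also uses three larger tools:

- a prize-collecting theorem, later given a combinatorial proof by Dezfuli et al. [2022];
- a Lagrangian search that returns mixtures of two trees;
- the concatenation theorem, with a refinement about extreme points.

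Our Lemmas 4.1 and 5.1 are their ball-and-split construction, run with an $i$-MST subroutine. This substitution removes the first two tools. The new ingredient is Lemma 5.2, which we have not seen elsewhere, and which replaces the third tool by a few lines of arithmetic. None of the steps listed above for Fakcharoenphol et al. is needed.

## 3. *Definitions and Summary of Results*

The input is an integer $k\ge1$ and a metric $d$ on a set $V$, which consists of a depot $s$ and $n\ge1$ customers. A solution is a set of $k$ paths from $s$, otherwise disjoint, that cover $V$. The *latency* of a customer is its distance from $s$ along its path, and the *cost* of a solution is the sum of the latencies. We may assume that $k\le n$.

Fix an optimal solution, and list its latencies in *decreasing* order as $t_1\ge\dots\ge t_n$. Its cost is $M^*=\sum_i t_i$.

The rooted *$i$-MST problem* asks, given a metric, a root, and an integer $i$, for a cheapest tree on $i$ vertices that contains the root. Here is the main result.

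THEOREM 3.1. *If the rooted $i$-MST problem has a polynomial-time $\alpha$-approximation algorithm, then the metric, single-depot $k$-traveling repairmen problem has a polynomial-time $4(\alpha+1)$-approximation algorithm. The reduction is deterministic and makes at most $n^2$ subroutine calls.*

Since $\alpha\ge1$, we have $4(\alpha+1)\le8\alpha<8.497\alpha$. So this implies the main theorem of Fakcharoenphol et al. [2007, Theorem 3.1], with $k$ part of the input.

For a tree $T$ containing $s$, let $d(T)$ be its total length, let $m(T)$ be the number of customers it misses, and put

$$\rho(T)=\frac{d(T)}{k}+\max_{v\in T}d(s,v).$$

The proof consists of three observations.

(a) If $w$ customers are waiting, then serving $T$ causes at most $(w+m(T))\rho(T)$ additional waiting (Lemma 4.1).

(b) For each $i$, we can find a tree $T_i$ with $m(T_i)=i-1$ and $\rho(T_i)\le(\alpha+1)t_i$ (Lemma 5.1).

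(c) There is a sequence of indices, each about a third of the one before, along which the numbers $i\rho(T_i)$ add up to at most $\sum_{i=1}^n\rho(T_i)$ (Lemma 5.2).

Along that sequence, at most $3i$ customers are waiting when $T_i$ is served, so (a) charges at most $4i\rho(T_i)$. This is where the factor 4 comes from.

## 4. *Technical Issues*

We describe solutions as schedules in which the repairmen move at unit speed and may pause or revisit vertices. A customer *waits* until it is first visited. To turn a schedule into a solution, delete the pauses and shortcut the routes, keeping one earliest visit to each customer. By the triangle inequality, the resulting cost is at most the total waiting time.

Our schedules are sequences of *rounds*, each of which begins and ends with all repairmen at $s$. We count the waiting time one round at a time.

LEMMA 4.1. *Suppose that $w$ customers are waiting. Given a tree $T$ containing $s$, we can construct in polynomial time a round that visits all of $T$, and during which the total waiting time is at most $(w+m(T))\rho(T)$.*

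PROOF. Write $\rho=\rho(T)$. Doubling the edges of $T$ gives an Euler tour of length $2d(T)$. Cut it into $k$ arcs of equal length, allowing cuts inside edges, and give one arc to each repairman. He goes from $s$ to the first vertex on his arc, follows the arc to its last vertex, and returns to $s$. If the arc contains no vertex, he stays at $s$. His trip takes at most $2d(T)/k+2\max_{v\in T}d(s,v)=2\rho$. Add pauses so that the round lasts exactly $2\rho$.

A customer visited at time $\tau$ is visited at time $2\rho-\tau$ if the round is played backwards. So in the better of the two directions, the waiting customers in $T$ wait at most $\rho$ on average. The $w'\le m(T)$ waiting customers outside $T$ wait $2\rho$ each. The total is at most $(w-w')\rho+2w'\rho=(w+w')\rho$. □

## 5. *The $4(\alpha+1)$-Approximation Algorithm*

A *ball* is one of the sets $B_u=\{v\in V: d(s,v)\le d(s,u)\}$, where $u$ is a customer. The *children* of a positive integer $i$ are $3i-1$, $3i$, and $3i+1$. Every integer greater than 1 is the child of exactly one smaller positive integer, so the positive integers form a ternary tree with root 1.

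**Algorithm 1**

> 1. For each $i=1,\dots,n$, call the subroutine on every ball that has at least $n-i+1$ customers, asking for a tree on $s$ and $n-i+1$ customers. Let $T_i$ be the returned tree with the least $\rho$, and put $\rho_i=\rho(T_i)$.
> 2. Let $S(i)$ be the sum of $\rho_l$ over all descendants $l\le n$ of $i$, counting $i$ as its own descendant. Start at $i_0=1$, and let $i_{j+1}$ be a child $c$ of $i_j$ that minimizes $c\,S(c)$. Stop at the first term $i_h$ that exceeds $n$.
> 3. Run the rounds of Lemma 4.1 for $T_{i_{h-1}},\dots,T_{i_1},T_{i_0}$, in this order.

LEMMA 5.1. *For every $i\le n$, we have $\rho_i\le(\alpha+1)t_i$.*

PROOF. Take the $n-i+1$ customers whose optimal latencies are $t_i,\dots,t_n$, and let $u$ be one of them farthest from $s$. They all lie in $B_u$, and $d(s,u)\le t_i$. Shortcut the optimal solution to these customers. This gives $k$ paths from $s$ inside $B_u$, each of length at most $t_i$, whose union is a tree of length at most $kt_i$. Hence the call on $B_u$ returns a tree $T$ with $d(T)\le\alpha kt_i$. Since $T$ lies in $B_u$, we have $\rho(T)\le\alpha t_i+t_i$. □

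LEMMA 5.2. *The indices chosen in step 2 satisfy $\sum_{j<h} i_j\,\rho_{i_j}\le\sum_{i=1}^n\rho_i$.*

PROOF. Let $i=i_j$ and $c=i_{j+1}$. By the choice of $c$, every child $c'$ of $i$ has $S(c')\ge cS(c)/c'$. Summing over the three children and applying (1) gives $S(i)-\rho_i\ge cS(c)/i$. That is,

$$i_j\,\rho_{i_j}\ \le\ i_jS(i_j)-i_{j+1}S(i_{j+1}).$$

Summed over $j<h$, the right side telescopes to at most $S(1)=\sum_{i=1}^n\rho_i$. □

PROOF OF THEOREM 3.1. The algorithm runs in polynomial time and makes at most $n^2$ calls. Its last tree $T_1$ misses nobody, so every customer is served.

When the round for $T_{i_j}$ begins, at most $i_{j+1}-1\le3i_j$ customers are waiting. For the first round this holds because $n<i_h$. For each later round it holds because the previous tree missed only $i_{j+1}-1$ customers. Since $m(T_{i_j})<i_j$, Lemma 4.1 bounds the waiting in this round by $4i_j\rho_{i_j}$. By Lemmas 5.2 and 5.1, the total cost is at most

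$$4\sum_{j<h}i_j\,\rho_{i_j}\ \le\ 4\sum_{i=1}^n\rho_i\ \le\ 4(\alpha+1)M^*.\qquad\square$$

## 6. *Improving the Approximation Factor*

The proof of the main theorem is complete. Fakcharoenphol et al. also quote a version without $\alpha$, due to Chaudhuri et al. [2003], which Post and Swamy [2015] improved to $7.183$. In this section we recover that factor, using the same prize-collecting subroutine as Post and Swamy.

6.1. A FINER CHOICE OF ROUNDS. A *plan* is a sequence of integers $1=i_0<\dots<i_h=n+1$. Its *weight* with respect to numbers $a_1,\dots,a_n\ge0$ is

$$\sum_{j<h}(i_{j+1}+i_j-2)\,a_{i_j}.$$

The next lemma is essentially the bound of Goemans and Kleinberg [1998]. We prove it by the familiar device of averaging over a geometric shift [Fakcharoenphol et al. 2007, Section 7], applied to the number of missed customers instead of the budget.

LEMMA 6.1. *Let $b=3.6$ and $\gamma=(b+1)/\ln b<3.5912$. In time polynomial in $n$, we can list $O(n)$ plans, each with $h\le\lceil\log_b n\rceil+1$, such that for all $a_1,\dots,a_n\ge0$ some listed plan has weight at most $\gamma\sum_i a_i$.*

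PROOF. For $x\in(n/b,n]$, form a plan from $n+1$ and the distinct values of $\lceil x/b^l\rceil$ for $l=0,1,\dots$. It satisfies the bound on $h$. Let $W(x)$ be its weight. If $l$ is the first index with $\lceil x/b^l\rceil=i_j$, then $i_j-1<x/b^l$ and $i_{j+1}-1<bx/b^l$. Hence

$$W(x)\le(b+1)\sum_{l\ge0}\frac{x}{b^l}\,a_{\lceil x/b^l\rceil}.$$

Divide by $x$, integrate, and substitute $y=x/b^l$ in the $l$th term. This gives

$$\ln b\cdot\min_x W(x)\le\int_{n/b}^n\frac{W(x)}x\,dx\le(b+1)\sum_{l\ge0}\int_{n/b^{l+1}}^{n/b^l}a_{\lceil y\rceil}\,dy=(b+1)\sum_{i=1}^n a_i.$$

The plan is unchanged if $x$ is rounded up to the nearest number of the form $ib^l$, with integers $i\ge1$ and $l\ge0$. There are $O(n)$ such numbers in $(n/b,n]$, including $n$ itself, and we list their plans. □

By Lemma 4.1, running step 3 of Algorithm 1 on a plan costs at most its weight with respect to $\rho_1,\dots,\rho_n$. So the best listed plan gives the factor $\gamma(\alpha+1)$.

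6.2. REMOVING $\alpha$. We use the following published result.

THEOREM 6.2 [POST AND SWAMY 2015, THEOREM 3.2; DEZFULI ET AL. 2022]. *Given a metric on a set $U\ni s$ and a rational penalty $p\ge0$, one can find in polynomial time a tree $T$ in $U$, containing $s$, with the following property. If a collection of paths from $s$ in $U$ has total length $L$ and misses $q$ vertices of $U$, then $d(T)+p\,|U\setminus T|\le L+pq$.*

THEOREM 6.3 [POST AND SWAMY 2015]. *The metric, single-depot $k$-traveling repairmen problem has a polynomial-time $7.183$-approximation algorithm.*

PROOF. For $\lambda>0$, apply Theorem 6.2 to every ball with $p=k\lambda$, and let $T(\lambda)$ be the returned tree that minimizes $\rho+\lambda m$. Let $T(0)=\{s\}$. For every $i\le n$,

$$\rho(T(\lambda))+\lambda\,m(T(\lambda))\le2t_i+\lambda(i-1). \tag{2}$$

This is clear for $\lambda=0$. For $\lambda>0$, use the ball and the paths from the proof of Lemma 5.1. After adding the penalties of the customers outside the ball to both sides, Theorem 6.2 gives $d(T)+k\lambda\,m(T)\le kt_i+k\lambda(i-1)$. Now divide by $k$ and use the fact that the ball has radius at most $t_i$.

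Let $D=\max_v d(s,v)$, so that $D\le M^*$ and $t_i\le2nD$. Put $\delta=D/(10^4n^2)$ and $a_i=2t_i+\delta n$. Fix $i$. We have $m(T(0))=n>i-1$, while (2) and integrality give $m(T(5nD))\le i-1$. Bisection therefore finds, in polynomial time, values $0\le\lambda<\lambda'\le\lambda+\delta$ with

$$m(T(\lambda))>i-1\ge m(T(\lambda')).$$

Let $R_i$ be one of these two trees, chosen at random so that $\mathrm E[m(R_i)]=i-1$. By (2), both outcomes satisfy $\rho(R_i)\le a_i-\lambda\,(m(R_i)-(i-1))$. Hence

$$\mathrm E[\rho(R_i)]\le a_i,\qquad \mathrm E[m(R_i)\rho(R_i)]\le(i-1)a_i-\lambda\operatorname{Var}(m(R_i))\le(i-1)a_i.$$

Choose the $R_i$ independently, and let $R_{n+1}=\{s\}$. Given a plan, run the rounds for $R_{i_{h-1}},\dots,R_{i_0}$. This serves everyone, since $m(R_1)=0$ with probability 1. By Lemma 4.1, the cost is at most

$$\sum_{j<h}\bigl(m(R_{i_{j+1}})+m(R_{i_j})\bigr)\rho(R_{i_j}).$$

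By independence and the two bounds above, the expectation of this sum is at most the weight of the plan with respect to $a_1,\dots,a_n$. So for some plan listed in Lemma 6.1, the expected cost is at most

$$\gamma\,(2M^*+\delta n^2)\le2.0001\,\gamma M^*\le7.183\,M^*.$$

Each listed plan has at most $2^h=O(n)$ outcomes of positive probability. We try all of them, for all listed plans, and return the cheapest solution. □
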